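\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathcal{T}}

\title{Word Length and Completeness for\\ Unguarded Polynomial Lasso Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study polynomial lasso programs with integer coefficients, natural number
inputs, and unguarded, division-free transitions of arbitrary degree. Suppose
the loop counts an input down to zero and its variables need $o(H)$ bits on
inputs below $H$. We prove that it is then simulated exactly by a linear loop,
that its strongest polynomial invariant is computable, and that every valid
polynomial post condition has a proof by algebraic invariants with ghost
variables. Without the size bound, correctness is undecidable. The first two
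conclusions hold for any polynomial exit equation, provided that every path is
feasible and $O(\sqrt H)$ bits suffice. With longer numbers, one transition is
enough to compute any Kalm\'ar elementary function, and division and gcd take
$H^{O(1)}$ bits. With one transition and a fixed number of variables, they
require $\Omega(\sqrt H)$ bits, even if arithmetic wraps around.
\end{abstract}


\section{Introduction}

Algebraic invariants are a standard tool for verifying and synthesizing
numerical loops. Leike and Tiwari~\cite{LT14} use them to synthesize
\emph{polynomial lasso programs}, whose stem, transitions and exit condition
are polynomial equations. They ask why such an incomplete method succeeds so
often, and they give conditions under which it finds an inductive invariant
\emph{if there is one}. This leaves open when a correct program has a suitable
invariant at all. They also name inequalities and machine integers as
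directions for further work.

We show that one quantity bears on all three matters. The \emph{word length}
$\beta(H)$ of a program is the number of bits that its variables need on inputs
below $H$. An ordinary program that avoids overflow has $\beta(H)=O(\log H)$.
Throughout, coefficients are integers, inputs are natural numbers, and
transitions have no guards or denominators. The number of transitions, their
degrees and the dependencies among the variables are unrestricted.

Our main result is that small word length forces a loop to be linear
(Theorem~\ref{thm-linear}). Consider a loop that counts an input down to zero,
as the terminating skeletons of~\cite{LT14} do. If $\beta(H)=o(H)$, then its
state is a linear function of finitely many linearly updated counters, with
coefficients polynomial in the inputs. The same holds for an arbitrary exit
equation if $\beta(H)=O(\sqrt H)$ and every sequence of transitions is feasible
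on some input. In both cases the strongest polynomial invariant is computable.
In the first case algebraic invariants with ghost variables prove \emph{every}
valid polynomial post condition, so correctness is decidable
(Theorem~\ref{thm-complete}). Some hypothesis is necessary here, because
correctness of counter-controlled loops is undecidable in general
(Theorem~\ref{thm-undecidable}).

We then turn to inequalities. The benchmarks of~\cite{LT14} for division, gcd
and square root contain comparisons, which are dropped in the translation to
lasso programs. We show that comparisons are dispensable: every Kalm\'ar
elementary function is computed by a lasso program with one transition
(Theorem~\ref{thm-elementary}). The price is word length. For division and gcd,
$H^{O(1)}$ bits suffice. Conversely, a one-transition program for any of the
three benchmarks that uses $N$ variables modulo $2^W\ge H$ must have
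$64^NW=\Omega(\sqrt H)$, however long it runs (Corollary~\ref{cor-lower}).

The results have three limitations. They do not cover guards or rational
updates. The bound on the word length is a promise, and we do not know how to
decide it. Lastly, while the threshold $o(H)$ in Theorem~\ref{thm-linear} is
sharp, we do not know the right threshold for general exit conditions.


\section{Related Work}

Template-based generation of algebraic invariants is due to Sankaranarayanan,
Sipma and Manna~\cite{SSM04}. The completeness criterion of~\cite{LT14} refines
it. Like our results, its basic form assumes unguarded transitions and a single
exit polynomial.

Hrushovski et al.~\cite{HOPW23} show that strongest polynomial invariants are
computable for affine programs and uncomputable for unguarded polynomial
programs. M\"ullner, Moosbrugger and Kov\'acs~\cite{MMK24} show that the problem
is Skolem-hard already for one transition. Complete methods for non-linear
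loops typically restrict the form of the updates, as for solvable
loops~\cite{RCK07,LMG24}, which can be linearized~\cite{OBP16}. Our hypothesis
concerns only the size of the values computed before the loop exits.

The result closest to our main theorem is due to Dimitrov~\cite{Dim13}. For one
orbit of one polynomial map in dimension $N$ over the algebraic numbers, a
coordinate whose logarithmic height at time $t$ is $O(t^\theta)$ with
$\theta<1/N$ is eventually a quasi-polynomial. We work over $\Z$ and allow
several maps, inputs and an exit condition. Our thresholds do not depend on the
dimension. The rescaling in Lemmas~\ref{lem-divisible} and~\ref{lem-closed}
comes from the $p$-adic interpolation of iterates by Bell~\cite{Bell06} and
Poonen~\cite{Poonen14}. Our expansion of paths is a relative of the
noncommutative Mahler expansion of Pin and Silva~\cite{PS14}.

Benedikt et al.~\cite{BDSW17} show that the decidable zeroness problem for
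polynomial automata is Ackermann-hard by simulating counters with resets. We
borrow their idea of mapping faulty runs to zero. Our loops know their number
of iterations in advance, and this yields undecidability.

Moosbrugger~\cite{Moos26} simulates counter machines by one polynomial map. The
simulation is approximate and is read off by an inequality, whereas an equality
exit needs exact values. We obtain those from the substitution bases of
Marchenkov and Mazzanti~\cite{Mar07,Maz02}. Recording a zero in a running
product is a device used in~\cite{MMK24}, and expressing the gcd as a power
series coefficient appears in~\cite{PrSh24}. The lower bound of Mansour,
Schieber and Tiwari~\cite{MST91} for the gcd concerns the time of programs that
branch; ours concerns the space of programs that do not.


\section{Preliminaries}

Let $[H]=\{0,\dots,H-1\}$. Logarithms are binary. The \emph{valuation} of a
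rational number is its $2$-adic valuation. For a polynomial $g$, let $\|g\|$ be
the sum of the absolute values of its coefficients. Its \emph{partial degree}
is its largest degree in a single variable. For vectors of polynomials we take
the maximum over the coordinates.

\begin{theorem}[\cite{MOS04,HOPW23}]\label{thm-known}
Let finitely many polynomial maps $\Q^N\to\Q^N$ be given.
\begin{enumerate}
\item It is decidable whether a given polynomial vanishes on all states
reachable from a given polynomially parameterized set of initial states.
\item If the maps are affine, one can compute generators for the ideal of all
polynomials that vanish on the states reachable from a given point.
\end{enumerate}
\end{theorem}

A function $\N^k\to\N$ is \emph{(Kalm\'ar) elementary} if it is computable in
time bounded by a tower of exponentials of fixed height.

\begin{theorem}[\cite{Mar07,Maz02}]\label{thm-basis}
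Every elementary function is a composition of constants, projections, $x+y$,
$\max(x-y,0)$, $\lfloor x/y\rfloor$ and $2^x$.
\end{theorem}

The first lemma controls a polynomial that is small away from a hypersurface.

\begin{lemma}\label{lem-interp}
Let $g,e\in\Z[n_1,\dots,n_k]$ be nonzero. Let $g$ have partial degree $D$, let
$e$ have partial degree at most $K$, and put $H=K+D+1$. If $|g(n)|\le B$ for
all $n\in[H]^k$ with $e(n)\ne0$, then
\[
\text{(a)}\quad D!\le 2^{D+k}B,\qquad\qquad
\text{(b)}\quad \|g\|\le B\,\big((2H)^D/D!\big)^k.
\]
\end{lemma}
\begin{proof}
Integers $z_0<\dots<z_d$ in $[H]$ satisfy
$\prod_{l\ne i}|z_i-z_l|\ge i!\,(d-i)!$. Hence the absolute values of the
leading coefficients of their Lagrange basis polynomials sum to at most
$2^d/d!$, and the norms of these polynomials sum to at most $(2H)^d/d!$.

(a) Say $g$ has degree $D$ in $n_k$. With respect to $n_k$, let $g_1$ and $e_1$
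be the leading coefficients of $g$ and $e$. If $n'\in[H]^{k-1}$ and
$e_1(n')\ne0$, then $e(n',\cdot)$ is nonzero at $D+1$ points of $[H]$, so
$|g_1(n')|\le B\,2^D/D!$. Repeat this step with $g_1$, $e_1$ and the remaining
variables. Each repetition multiplies the bound by $2^d/d!\le2$ for some
$d\le D$. At the end we have bounded a nonzero integer by $2^{D+k}B/D!$.

(b) We use induction on $k$, assuming only that $D$ bounds the partial degree.
The case $k=0$ is trivial. At most $K$ values of $n_1$ make $e$ vanish
identically. Choose $D+1$ other values in $[H]$, apply the induction hypothesis
to each specialization, and interpolate in $n_1$. \qed
\end{proof}

The second lemma follows an argument of Oesterl\'e~\cite{Oes82}.

\begin{lemma}\label{lem-cells}
Let $g\in\Z[y_1,\dots,y_d]$ have total degree at most $D$. The valuation of
$g(y)$ is constant on all but at most $D\,2^{\ell(d-1)}$ residue classes of
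$\Z^d$ modulo $2^\ell$.
\end{lemma}
\begin{proof}
Assume $g\ne0$. Divide $g$ by the largest power of two that divides all its
coefficients, let $\bar g$ be the reduction modulo $2$, and put
$\delta(g)=\deg\bar g$. If $\delta(g)=0$, the valuation of $g$ is constant on
$\Z^d$.

Let $\mu_c$ be the multiplicity of $\bar g$ at $c\in\{0,1\}^d$. After the above
normalization, $g(c+2y)$ has a coefficient of valuation $\mu_c$ in degree
$\mu_c$, and all coefficients in higher degrees have larger valuation. Thus
$\delta(g(c+2y))\le\mu_c$. The Schwartz--Zippel lemma with
multiplicities~\cite{DKSS13} states that $\sum_c\mu_c\le2^{d-1}\deg\bar g$. By
induction on $\ell$,
$\sum_{c\in[2^\ell]^d}\delta(g(c+2^\ell y))\le D\,2^{\ell(d-1)}$. \qed
\end{proof}


\section{Polynomial Lasso Programs}

We use the unguarded, division-free case of the model in~\cite{LT14}, with
explicit inputs.

\begin{definition}[Lasso Program]
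A \emph{lasso program} $L$ with inputs $n=(n_1,\dots,n_k)$ and variables
$x=(x_1,\dots,x_N)$ is given by
\begin{itemize}
\item a \emph{stem} $x=a(n)$ with $a\in\Z[n]^N$,
\item a finite set $\T$ of \emph{transitions} $x'=f_\tau(x)$ with
$f_\tau\in\Z[x]^N$, and
\item an \emph{exit condition} $s(x)=0$ with $s\in\Z[x]$.
\end{itemize}
It is a \emph{counter lasso} if one variable $y$ starts at $n_1$, every
transition decrements $y$, and the exit condition is $y=0$.
\end{definition}

\begin{definition}[Semantics]
A \emph{path} is a sequence $u=\tau_1\cdots\tau_t\in\T^*$. We write
$f_u=f_{\tau_t}\circ\dots\circ f_{\tau_1}$ and $x_u(n)=f_u(a(n))$. The path $u$
is \emph{feasible} on $n\in\N^k$ if $s(x_v(n))\ne0$ for all its proper prefixes
$v$; the state $x_u(n)$ is then \emph{reachable} on $n$. The program is
\emph{correct} for a post condition $p\in\Z[x]$ if $p$ vanishes at every
reachable state at which $s$ vanishes. Its \emph{strongest invariant} is the
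ideal of polynomials in $\Q[x]$ that vanish at all reachable states.
\end{definition}

\begin{definition}[Word Length]\label{def-short}
The \emph{word length} $\beta(H)\in\N\cup\{\infty\}$ is the least number such
that all states reachable on inputs in $[H]^k$ have coordinates of absolute
value at most $2^{\beta(H)}$. We call $L$ \emph{short} if
\begin{itemize}
\item[(S1)] $L$ is a counter lasso and $\beta(H)=o(H)$, or
\item[(S2)] every path is feasible on some input and $\beta(H)=O(\sqrt H)$.
\end{itemize}
\end{definition}

\begin{example}
Take the counter lasso with stem $(y,e,r)=(n_1,1,0)$ and transitions
\[
(y,e,r)'=(y-1,\,-e,\,r),\qquad (y,e,r)'=(y-1,\,e^3,\,er+1).
\]
The degrees of the maps $f_u$ can grow exponentially. Yet $e=\pm1$ and
$|r|\le n_1$ in all reachable states, so the program is short. On these states,
both transitions become affine once we add a variable that stores $er$.
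\end{example}


\section{Linearization}

We now show that every short program has a linear description. The idea is to
expand $x_u$ in a series whose $j$-th terms are divisible by $4^j$. For a short
program and large $j$ they are also smaller than $4^j$, so the series is
finite.

The first obstacle is that $\beta$ says nothing about $x_u(n)$ when $u$ is
infeasible on $n$, and a long path may be infeasible on all small inputs.

\begin{lemma}\label{lem-small}
If $L$ is short, then $\max_{|u|\le t}\|x_u(4z)\|\le2^{o(t)}$, where $x_u(4z)$
is regarded as a vector of polynomials in $z$.
\end{lemma}
\begin{proof}
It suffices to show that $x_u$ has partial degree $o(t)$ and norm at most
$2^{o(t)}$, uniformly for $|u|\le t$. Let $e_u=\prod_v s(x_v)$, where $v$
ranges over the proper prefixes of $u$. Then $u$ is feasible on $n$ iff
$e_u(n)\ne0$, and $e_u$ is a nonzero polynomial under both (S1) and (S2). Let
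$g$ be a nonzero coordinate of $x_u$, of partial degree $D$.
Lemma~\ref{lem-interp} applies to $g$ and $e_u$ with $B=2^{\beta(H)}$.

Under (S1) we have $e_u=\prod_{i<|u|}(n_1-i)$, so we may take $K=t$. Part~(a)
gives $\log D!=O(t+D)$, hence $D=O(t/\log t)$ and $H\le2t$ for large $t$. Since
$D!\ge(D/3)^D$, part~(b) gives
\[
\log\|g\|\le\beta(2t)+kD\log(12t/D)=o(t),
\]
where the second summand is read as $0$ if $D=0$.

Under (S2), let $\beta(H)\le C\sqrt H$ for all $H\ge1$, let $d=\max(1,\deg s)$,
and put $D_t=\lfloor t/(\log t)^{3/2}\rfloor$. For large $t$ we show by
induction on $|u|\le t$ that $D\le D_t$. By the induction hypothesis we may
take $K=dtD_t$. If $D>D_t$, then $H\le3dtD$. Taking logarithms in part~(a) and
dividing by $D$ gives
\[
\log(D/3)\le1+k+C\sqrt{3dt/D}=O\big((\log t)^{3/4}\big).
\]
This is false for large $t$, because $\log D_t\sim\log t$. So $D\le D_t$ and
$H\le3dtD_t$. Now part~(b) yields
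$\log\|g\|\le C\sqrt{3dtD_t}+kD_t\log(6dtD_t)=o(t)$. \qed
\end{proof}

Divisibility holds for every lasso program. Write $u\sim v$ if, for all
$b\in\Z^N$,
\[
f_u(b+4y)\equiv f_v(b+4y)\pmod{16}
\]
coefficientwise in the variables $y=(y_1,\dots,y_N)$. Modulo $16$, the left
side equals $f_u(b)+4J_u(b)y$, where $J_u$ is the Jacobian matrix of $f_u$, and
this depends only on $b$ modulo $16$. Hence $\sim$ is decidable and has
finitely many classes. Moreover, $u\sim v$ implies $u\tau\sim v\tau$.

Let $\Z[\T^*]$ be the ring of formal integer combinations of paths, multiplied
by concatenation. We extend $u\mapsto x_u$ linearly to this ring.

\begin{lemma}\label{lem-divisible}
Let $\theta=(u_1-v_1)\cdots(u_j-v_j)\,r$, where $r$ is a path and $u_i\sim v_i$
for all $i$. Then all coefficients of $x_\theta(4z)$ are divisible by $4^j$.
\end{lemma}
\begin{proof}
Let $\mathcal A$ be the group of functions $\varphi:\Z^N\to\Z$ such that
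$\varphi(b+4y)$ is an integer polynomial in $y$ for every $b\in\Z^N$. We have
$f_u(b+4y)=b'+4g(y)$ with $b'=f_u(b)$ and $g\in\Z[y]^N$. Therefore
$u\varphi:=\varphi\circ f_u$ makes $\mathcal A$ a left $\Z[\T^*]$-module. If
$u\sim v$, then $f_v(b+4y)=b'+4\tilde g(y)$ with $\tilde g\equiv g\pmod 4$. It
follows that $(u-v)\mathcal A\subseteq4\mathcal A$, and so
$\theta\mathcal A\subseteq4^j\mathcal A$.

The coordinate functions lie in $\mathcal A$. Thus each coordinate of
$x_\theta(4z)$ has the form $4^j\varphi(a(4z))$ with $\varphi\in\mathcal A$.
Since $a(4z)\in a(0)+4\Z[z]^N$, we have $\varphi(a(4z))\in\Z[z]$. \qed
\end{proof}

\begin{theorem}[Linearization]\label{thm-linear}
Let $L$ be a short lasso program. There are $M\in\N$, a vector
$c(\varepsilon)\in\N^M$, matrices $A_\tau\in\N^{M\times M}$ and a matrix
$X\in\Z[n]^{N\times M}$ such that, with $c(u\tau)=A_\tau c(u)$,
\[
x_u(n)=X(n)\,c(u)\qquad\text{for all paths $u$ and all inputs $n$.}
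\]
The entries of $c(u)$ are bounded by a polynomial in $|u|$. These data can be
computed from $L$.
\end{theorem}
\begin{proof}
Let $Q$ be the set of classes of $\sim$, let $m=|Q|$, and let $q_0$ be the
class of the empty path $\varepsilon$. The classes are the states of a finite
automaton, so each $q\in Q$ has a shortest member $r_q$ of length less than
$m$. In particular $r_{q_0}=\varepsilon$. Put
$\gamma_{(q,\tau)}=r_q\tau-r_{q\tau}$, a difference of equivalent paths. For a
sequence $\pi\in(Q\times\T)^*$, let $\gamma_\pi$ be the product of the
corresponding differences. Then
\begin{equation}\label{eq-step}
\gamma_\pi r_q\cdot\tau=\gamma_\pi r_{q\tau}+\gamma_{\pi(q,\tau)}\,r_{q_0}.
\end{equation}

Introduce a counter $c_{\pi,q}$ for every pair $(\pi,q)$. Initially
$c_{\varepsilon,q_0}=1$ and all others are $0$. Under $\tau$, each counter
$(\pi,q)$ sends its value to both $(\pi,q\tau)$ and $(\pi(q,\tau),q_0)$, and
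the new value of a counter is the sum of the values it receives. By induction
on $u$, using \eqref{eq-step} and Pascal's rule,
\begin{equation}\label{eq-expand}
u=\sum_{\pi,q}c_{\pi,q}(u)\,\gamma_\pi r_q,\qquad\qquad
\sum_{|\pi|=j}\ \sum_q c_{\pi,q}(u)=\binom{|u|}{j}.
\end{equation}

Let $\theta=\gamma_\pi r_q$ with $|\pi|=j$. It is a signed sum of $2^j$ paths
of length at most $m(j+1)$, so $\|x_\theta(4z)\|\le2^{j+o(j)}$ by
Lemma~\ref{lem-small}, uniformly in $\pi$ and $q$. By
Lemma~\ref{lem-divisible}, the coefficients of $x_\theta(4z)$ are multiples of
$4^j$. Hence there is a $j_0$ such that $x_\theta=0$ whenever $j\ge j_0$. Now
\eqref{eq-expand} gives
\[
x_u(n)=\sum_{|\pi|<j_0}\ \sum_q c_{\pi,q}(u)\,x_{\gamma_\pi r_q}(n).
\]
The finitely many counters with $|\pi|<j_0$ receive values only from one
another, and they are polynomially bounded by \eqref{eq-expand}. Let them form
the vector $c$, and let the $x_{\gamma_\pi r_q}$ be the columns of $X$.

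To compute these data, try $j_0=1,2,\dots$. For each candidate, run $L$ without
its exit condition alongside the counters, and test the identity $x=X(n)c$ by
Theorem~\ref{thm-known}(1). \qed
\end{proof}

Feasible paths of a counter lasso have length at most $n_1$, so we obtain a gap
in the possible word lengths.

\begin{corollary}[Gap]
A counter lasso with $\beta(H)=o(H)$ has $\beta(H)=O(\log H)$.
\end{corollary}

\begin{example}
A counter lasso that starts with $r=1$ and doubles $r$ in each step has
$\beta(H)=\Theta(H)$. So $o(H)$ cannot be replaced by $O(H)$, either in the
corollary or in Theorem~\ref{thm-linear}.
\end{example}

\begin{remark}
Lemma~\ref{lem-divisible} and the expansion apply equally to $\varphi(x_u)$ for
a single $\varphi\in\Z[x]$, however fast the variables themselves grow. Take
$k=0$ and ignore the exit condition. The proof then shows that an integer
polynomial automaton whose output on $u$ is at most $2^{o(|u|)}$ in absolute
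value is equivalent to a weighted automaton of polynomial growth.
\end{remark}


\section{Polynomial Loop Invariants}

Linearization makes the algorithms for affine programs available for short
programs of any degree.

\begin{corollary}[Strongest Invariant]
Generators of the strongest invariant of a short lasso program are computable.
\end{corollary}
\begin{proof}
Compute the data of Theorem~\ref{thm-linear}. By Theorem~\ref{thm-known}(2),
compute the ideal $I_0\subseteq\Q[c]$ of polynomials vanishing at all $c(u)$.
Each path $u$ is feasible wherever the nonzero polynomial $e_u$ does not
vanish, which is a Zariski dense set of inputs. So $\varphi$ is in the
strongest invariant iff $\varphi(X(n)c(u))$ is the zero polynomial for all $u$,
that is, iff $\varphi(X(n)c)\in I_0\,\Q[n,c]$. These $\varphi$ form the
elimination ideal $\langle I_0,\,x-X(n)c\rangle\cap\Q[x]$, which a Gr\"obner
basis computation provides. \qed
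\end{proof}

Knowing the strongest invariant does not by itself settle correctness, since
its zero set may contain unreachable exit states. For counter lassos, auxiliary
variables remove this difficulty.

\begin{definition}[Algebraic Proof]
\emph{Ghost variables} for $L$ are constant copies of the inputs, together with
finitely many new variables that start at integer constants and are updated by
integer affine functions of one another. An \emph{algebraic proof} of $p$
consists of ghost variables and rational polynomials $\Psi_1,\dots,\Psi_l$ in
all variables, generating an ideal $I$, such that
\begin{enumerate}
\item every $\Psi_i$ vanishes at all initial states,
\item $\Psi_i\circ f_\tau\in I$ for all $i$ and all (extended) transitions
$\tau$, and
\item $p\in I+\langle s\rangle$.
\end{enumerate}
\end{definition}

These are the conditions that the template method of~\cite{LT14} encodes when
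it uses several templates. They can be checked effectively, and they imply
correctness by induction on the path.

\begin{theorem}[Completeness]\label{thm-complete}
A counter lasso with $\beta(H)=o(H)$ is correct for $p$ if and only if $p$ has
an algebraic proof. Correctness of such programs is decidable.
\end{theorem}
\begin{proof}
Let $L$ be correct for $p$. As ghost variables take $n$, a step counter $t$,
and the vector $c$ of Theorem~\ref{thm-linear}. Let $I$ be the ideal of
polynomials vanishing on
\[
\{(n,\,|u|,\,c(u),\,x_u(n)) \mid n\in\N^k,\ u\in\T^*\}.
\]
It is finitely generated. The set contains the initial states and is closed
under the transitions, so conditions 1 and 2 hold.

The ideal $I$ contains $y-(n_1-t)$ and the coordinates of $x-X(n)c$. It also
contains
\[
\Psi=p\big(X(t,n_2,\dots,n_k)\,c\big).
\]
Indeed, every path $u$ is feasible on the input $(|u|,n_2,\dots,n_k)$ and ends
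there in an exit state, where $p$ vanishes. Modulo $I+\langle y\rangle$ we have
$n_1\equiv t$, and hence $p(x)\equiv p(X(n)c)\equiv\Psi\equiv0$. This is
condition 3.

To decide correctness, search in parallel for an algebraic proof and for a
violating execution. \qed
\end{proof}

In particular, suppose that a counter lasso with unknown integer coefficients
has a correct instance of word length $o(H)$. Then a search over coefficients,
ghost variables and invariants finds a correct instance together with its
proof. The next theorem shows that no effective proof system is complete for
all counter lassos.

\begin{theorem}[Undecidability]\label{thm-undecidable}
Correctness of counter lassos with one input is undecidable.
\end{theorem}
\begin{proof}
Consider a two-counter machine whose edges increment a counter, decrement a
positive counter, or test a counter for zero. It is undecidable whether it
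reaches its final location $h$, which has no outgoing edges, from its initial
location with empty counters~\cite{Minsky67}.

Besides $y$, our program has variables $t,c_1,c_2,E$ starting at $0$, a
variable $z$ starting at $1$, and a $0/1$ indicator $\lambda_q$ of each
location $q$, set to the initial location. Every transition increments $t$ and
decrements $y$. For each edge from $q$ to $q'$ there is a transition that sets
the indicators to $q'$ and multiplies $z$ by $\lambda_q\,(y-t)(y-t-1)$. In
addition,
\begin{itemize}
\item an increment sets $c_i'=c_i+1$,
\item a decrement sets $c_i'=c_i-1$ and also multiplies $z$ by $c_i$, and
\item a zero test sets $E'=E+c_i$ and $c_i'=0$.
\end{itemize}
One further \emph{idle} transition multiplies $z$ by $\lambda_h\,(y-E)$. All
right-hand sides refer to the old state. The post condition is $p=z\lambda_h$.

Suppose the machine reaches $h$ in $l$ steps. On input $2l$, follow its run and
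then idle. We have $y-t\ge2$ during the run and $E=0$ throughout, so no factor
of $z$ vanishes and $p$ is violated.

Conversely, suppose an execution on input $n$ violates $p$. No factor of $z$
vanishes, so it follows some number $l$ of consecutive edges to $h$ and then
idles, and the counters stay non-negative. Since only increments raise
$E+c_1+c_2$, we have $0\le E\le l$. The factor $(y-t)(y-t-1)$ vanishes at
$t=\lfloor n/2\rfloor$, which forces $l\le n/2$. During the idle steps $y$
takes the values $n-l,\dots,1$. These include $1,\dots,l$, and none of them
equals $E$. So $E=0$, every zero test was truthful, and the machine reaches
$h$. \qed
\end{proof}

Consequently, there is no computable bound on the length of the test cases
needed to expose an incorrect counter lasso.


\section{Inequalities}

We now allow long numbers but only one transition $f$, and write
$x_t(n)=f^t(a(n))$. Such a program \emph{computes} $F:\N^k\to\N$ if it exits on
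every input $n$ and a fixed integer polynomial in its variables then has the
value $F(n)$. We first show how to run several loops in succession without any
control flow.

Let $\mathcal R$ be the smallest ring of integer sequences $U_t(n)$, where
$n\in\N^k$ and $t\in\N$, that contains the inputs and is closed under the
following operation: from $P,Q\in\mathcal R$ and an integer $U_0$, form
$U_{t+1}=P_tU_t+Q_t$. Any finitely many members of $\mathcal R$ are polynomials
in the variables of one program with one transition. By induction, the bit
length of each member is bounded by a polynomial in $t$ and $n$.

\begin{definition}[Event]
A function $\rho:\N^k\to\N$ is an \emph{event} if some $E\in\mathcal R$
vanishes exactly at $t=\rho(n)$. Its \emph{flag} $C_t=\prod_{i<t}E_i$ lies in
$\mathcal R$ and vanishes exactly for $t>\rho(n)$. A rational sequence $\xi$ is
\emph{available after} $\rho$ if there are $A,B\in\mathcal R$ with $B_t\ne0$
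and $\xi_t=A_t/B_t$ for all $n$ and all $t>\rho(n)$.
\end{definition}

Functions of $n$ are regarded as constant sequences. The inputs are available
after the event $0$, given by $E_t=t$. Availability persists after later
events, and it is preserved by field operations that do not divide by zero.

\begin{lemma}[Sequencing]\label{lem-seq}
Let $\rho$ be an event.
\begin{enumerate}
\item If $\alpha$ and $\eta$ are available after $\rho$ and $c\in\Z$, then so
is the sequence given by $\xi_{\rho+1}=c$ and $\xi_{t+1}=\alpha_t\xi_t+\eta_t$.
\item If a sequence $\xi$ and a function $m:\N^k\to\N$ are available after
$\rho$, then $\rho'=\rho+1+m$ is an event, and the function $\xi_{\rho'}$ is
available after $\rho'$.
\end{enumerate}
\end{lemma}
\begin{proof}
For an event with sequence $E$ and flag $C$, and for
$A,A',B,Y,Z\in\mathcal R$, define $U,V\in\mathcal R$ by $U_0=V_0=0$ and
\[
V_{t+1}=E_tB_tV_t+C_tZ_t,\qquad U_{t+1}=E_t(A_tU_t+A'_tV_t)+C_tY_t.
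\]
At the event, $(U,V)$ is overwritten by a nonzero multiple of $(Y,Z)$.
Afterwards $C=0$ and $E\ne0$. So if $Z\ne0$ at the event and $B\ne0$ after it,
then $V$ stays nonzero and $U/V$ follows the recurrence
$\xi\mapsto(A\xi+A')/B$.

For part 1, write $\alpha=A/B$ and $\eta=A'/B$, and take $(Y,Z)=(c,1)$. For
part 2, the sequence $t-\rho-1$ is available by part 1. Let $G$ be a numerator
of $m-(t-\rho-1)$. Then $C^2+G^2$ vanishes exactly at $\rho'$. Apply the
construction to this new event, with $\xi=Y/Z$, $A=B=1$ and $A'=0$. \qed
\end{proof}

The lemma lets us append a loop of $m$ iterations and keep its result. For
example, if $x$ and $y$ are available natural numbers, then $x^y$ becomes
available $y+1$ steps later. This includes the zero test $0^y$, with $0^0=1$.

It remains to divide with remainder using loops that are not nested. Let
$\nu(a,b,c)$ be the number of pairs $(i,j)\in\N^2$ with $ai+bj=c$. For
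$a,b\ge1$,
\begin{equation}\label{eq-divgcd}
\lfloor c/b\rfloor=\nu(1,b,c)-1,\qquad \gcd(a,b)=\nu(a,b,ab)-1.
\end{equation}

\begin{lemma}\label{lem-coeff}
Let $a,b\ge1$, $c\ge0$ and $d=c(a+b)$. Put $p_0=q_0=1$ and
\begin{gather*}
p_{i+1}=\frac{2^{i-d}-2}{2^{i+1}-1}\,p_i,\qquad q_{i+1}=2^{-c}q_i+p_{i+1},\\
G(z)=\frac{(z^{a(c+1)}-1)(z^{b(c+1)}-1)}{(z^a-1)(z^b-1)}.
\end{gather*}
Then
$\nu(a,b,c)=\sum_{i=0}^d q_i\,G(2^{i+1})\,\big/\,\sum_{i=0}^d q_i\,2^{(i+1)c}$.
\end{lemma}
\begin{proof}
The polynomial $P(z)=\prod_{e=0}^d(1-2^{-e}z)$ satisfies
$(1-2^{-d}z)P(2z)=(1-2z)P(z)$. Comparing coefficients shows that its
coefficients are the $p_i$. Hence the $q_i$ are the coefficients of the
polynomial $Q(z)=P(z)/(1-2^{-c}z)$ of degree $d$. For $0\le e\le d$, the sum
$\sum_i q_i2^{(i+1)e}=2^eQ(2^e)$ is nonzero exactly if $e=c$. Finally,
$G(z)=\sum_{0\le i,j\le c}z^{ai+bj}$ has degree $d$, and its coefficient of
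$z^c$ is $\nu(a,b,c)$. \qed
\end{proof}

\begin{theorem}[Elimination of Inequalities]\label{thm-elementary}
Every elementary function is computed by a lasso program with one transition.
For integer division and gcd, the number of iterations and the word length on
inputs below $H$ can be made $H^{O(1)}$.
\end{theorem}
\begin{proof}
Suppose that natural numbers $a,b\ge1$ and $c$ are available. First make $2^h$
available for each $h\in\{1,a,b,c,d,a(c+1),b(c+1)\}$, and let $\rho$ be the
last event used. With $i=t-\rho-1$, Lemma~\ref{lem-seq}(1) successively
provides the sequences $2^{ih}$, $p_i$, $q_i$ and the partial sums in
Lemma~\ref{lem-coeff}. No denominator in their recurrences vanishes for any
$i\ge0$. Lemma~\ref{lem-seq}(2) with $m=d+1$ then makes $\nu(a,b,c)$ available.

By \eqref{eq-divgcd} we obtain quotients and gcds. An argument $b$ that may be
zero is replaced by $b+0^b$, and the result is corrected with the help of
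$0^b$. Furthermore,
$\max(x-y,0)=(x-y)\big(1-0^{\lfloor(x+1)/(y+1)\rfloor}\big)$. By
Theorem~\ref{thm-basis}, evaluating subterms one after another makes any
elementary $F$ available after some event $\rho$, say $F=A/B$.

Let $C$ be the flag of $\rho$ and $R_t=\sum_{i<t}C_i^2$. For $t>\rho$, the
sequence $R_t$ has a constant value $R>\rho$. The exit polynomial
\[
C_t^2+\big((t-R_t)B_t-A_t\big)^2
\]
therefore vanishes exactly at $t=R+F(n)$, and the output is $t-R_t$.

For division and gcd, all loop lengths above are polynomially bounded in the
inputs. We can then replace $R_t$ by a polynomial in $n$ that exceeds $\rho$.
The exit time is polynomially bounded, and hence so are the bit lengths. \qed
\end{proof}


\section{Machine Integers}

One might hope to save bits by letting the variables overflow. When a program
runs on \emph{$W$-bit words}, all arithmetic is modulo $2^W$, and it exits at
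the first $t$ with $s(x_t(n))\equiv0\pmod{2^W}$. Polynomial updates never move
information from high bits to low bits, but the exit test can. We bound how
much it moves. As before, there is one transition.

\begin{lemma}[Closed Form]\label{lem-closed}
For every $n_0\in\Z^k$ there is an $m$ with $1\le m\le64^N$ and the following
property. For all $\varphi\in\Z[x]$, $W\ge1$ and $t_0\ge(W+1)m$, there is a
$\Phi\in\Z[z,i]$ of total degree less than $2W$ such that
\[
\varphi\big(x_{t_0+mi}(n_0+4z)\big)\equiv\Phi(z,i)\pmod{2^W}
\quad\text{for all }z\in\Z^k,\ i\in\N.
\]
\end{lemma}
\begin{proof}
An orbit $o_0,o_1,\dots$ of a map on a set of size $K$ satisfies $o_{2j}=o_j$
for some $1\le j\le K$. So there is an $m_1\le16^N$ such that $b=x_{m_1}(n_0)$
satisfies $f^{m_1}(b)\equiv b\pmod{16}$. The integer polynomial map
$h(y)=(f^{m_1}(b+4y)-b)/4$ is then congruent to a linear map $Ay$ modulo $4$.
By the Cayley--Hamilton theorem, $A$ has at most $4^N$ distinct powers modulo
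$4$, so $A^{2m_2}\equiv A^{m_2}\pmod4$ for some $m_2\le4^N$. Put $m=m_1m_2$.
The operator $S:\psi\mapsto\psi\circ h^{m_2}$ satisfies
$(S^2-S)\Z[y]\subseteq4\Z[y]$.

Write $t_0=m_1+mW+r$ with $r\ge0$, and $x_{m_1}(n_0+4z)=b+4g(z)$ with
$g\in\Z[z]^N$. Let $\psi(y)=\varphi(f^r(b+4y))$. The left side of the claim is
\[
(S^{W+i}\psi)(g(z))=\sum_j\binom ij\Delta_j(z),\qquad
\Delta_j(z)=\big(S^W(S-1)^j\psi\big)(g(z)).
\]
Here $\Delta_j$ is divisible by $4^{\min(j,W)}$, so we may drop the terms with
$j\ge W$. Also, $\Delta_j$ is an integer polynomial in $4z$, since it is an
integer combination of the polynomials $\varphi(x_t(n_0+4z))$. For $j<W$, the
coefficient of $z^\alpha$ in $\Delta_j/j!$ thus has valuation at least
$2\max(j,|\alpha|)-j\ge|\alpha|$. Drop the terms with $|\alpha|\ge W$ and
invert the odd denominators modulo $2^W$. \qed
\end{proof}

\begin{theorem}[Information Flow]\label{thm-flow}
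Let a lasso program with one transition, $k$ inputs and $N$ variables run on
$W$-bit words, and let $\ell\le W$. As $n$ ranges over the inputs on which it
exits, the pair consisting of $n$ and the final state takes at most
\[
4^{k+1}\,64^N\,W\cdot2^{\ell k}
\]
values modulo $2^\ell$.
\end{theorem}
\begin{proof}
Fix $n_0\in[4]^k$, write $n=n_0+4z$, and take $m$ from Lemma~\ref{lem-closed}.
If the exit time is less than $(W+1)m$, the pair is determined by this time and
by $z$ modulo $2^\ell$. This gives at most $(W+1)m\,2^{\ell k}$ values.

Otherwise the exit time is $t_0+mi$ with $(W+1)m\le t_0<(W+2)m$ and $i\in\N$.
Fix $t_0$. By Lemma~\ref{lem-closed}, applied to the coordinates, the pair is
determined by the \emph{cell} of $(z,i)$, that is, its residue class modulo
$2^\ell$. Let $\Phi$ be the polynomial that the lemma provides for $s$. By
Lemma~\ref{lem-cells}, its valuation is constant on all but
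$(2W-1)2^{\ell k}$ cells.

Call a cell \emph{full} if $\Phi\equiv0\pmod{2^W}$ throughout it. If the exit
point $(z,i)$ lies in a cell of constant valuation, this cell is full. Since
the program exits at the first opportunity, $i$ is then the least natural
number for which $(z,i)$ lies in a full cell. This number depends only on $z$
modulo $2^\ell$, so at most $2^{\ell k}$ such cells occur.

Summing over $t_0$, each $n_0$ contributes at most
$(3W+1)m\,2^{\ell k}\le4W\,64^N\,2^{\ell k}$ values. \qed
\end{proof}

\begin{corollary}[Lower Bound]\label{cor-lower}
There is an absolute constant $\kappa>0$ with the following property. Suppose a
lasso program with one transition and $N$ variables, running on $W$-bit words
with $2^W\ge H$, computes $\lfloor a/b\rfloor$, $\gcd(a,b)$ or
$\lfloor\sqrt a\rfloor$ on all positive inputs below $H$. Then
$64^NW\ge\kappa\sqrt H$. The program may depend on $H$, and its degree and
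running time are arbitrary.
\end{corollary}
\begin{proof}
We may assume $H\ge16$. Choose $K=2^\ell$ with $4K^2\le H<16K^2$. By
Theorem~\ref{thm-flow}, it suffices to exhibit $\Omega(K^{k+1})$ input-output
tuples that are distinct modulo $K$.
\begin{itemize}
\item For division, take $(bq+r,\,b,\,q)$ with $K\le b<2K$, $1\le q\le K$ and
$r\in[K]$.
\item For the square root, take $(q^2+r,\,q)$ with $K\le q<2K$ and $r\in[K]$.
\item For the gcd, take $(ga',\,gb',\,g)$ with odd $g\in[K]$ and coprime
$1\le a',b'\le K$. There are at least
$K^2(1-\sum_{p\text{ prime}}p^{-2})\ge K^2/2$ such pairs, and $g$ is invertible
modulo $K$. \qed
\end{itemize}
\end{proof}

\begin{remark}
For division and gcd, the least possible value of $N+\log W$ is therefore
$\Theta(\log H)$. Theorem~\ref{thm-elementary} attains it with $N=O(1)$. It is
also attained with $N,W=O(\log H)$: step a binary counter, stored as one bit
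per variable, until it matches the input, and read off the answer with an
interpolating polynomial.
\end{remark}


\section{Conclusion}

For integer lasso programs without guards or denominators, small word length
forces a linear description, under either hypothesis of
Definition~\ref{def-short}. This offers an explanation for the success of
algebraic invariants. With ghost variables, they are complete for counter
lassos of word length $o(H)$ (Theorem~\ref{thm-complete}), although no
effective method is complete for all counter lassos. Inequalities can be
eliminated from the computation of any elementary function. For division and
gcd with one transition and boundedly many variables, the necessary and
sufficient word length is $H^{\Theta(1)}$.

We leave open whether $O(\sqrt H)$ in (S2) can be relaxed to $o(H)$, whether
linearization extends to updates with denominators, and whether correctness is
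decidable for counter lassos with a single transition.


\end{document}
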